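# Convex Regression Under Designs of Interaction Order $r$: The Sharp Order of Faithfulness Is $2r-1$

Claude

*Autonomous unpublished manuscript*

## 1 Setting and Notations

**Setting:**

1. The covariate $X$ takes values in $\mathcal X=[-1,1]^p$. Its law $P$, the *design*, has density $\rho=e^{-V}$ with $V\in C^2(\mathcal X)$. The design is unknown, and its coordinates may be dependent.
2. The response is $Y'=f_0(X)+\epsilon$, with $\mathbb E[\epsilon\mid X]=0$. From $2n$ independent samples we form $Y^{(i)}=Y'^{(i)}-Y'^{(n+i)}$ for $i\le n$. The pairs $(X^{(i)},Y^{(i)})$ are i.i.d., and $\mathbb E[Y\mid X]=f_0(X)-\mathbb Ef_0(X)$.
3. $S$ is the set of coordinates on which $f_0$ depends.
4. A function has *order at most $m$* if it is a sum of functions of at most $m$ coordinates each. Order $0$ means constant and order $1$ means additive. By the ANOVA decomposition for Lebesgue measure, the summands can be taken as smooth as the sum, and the square-integrable functions of order at most $m$ form a closed subspace of $L^2(P)$. We write $\Pi_m$ for the $L^2(P)$ projection onto this subspace.
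5. The design is *faithful at order $m$* if the following holds for every Lipschitz convex $f$ on $\mathcal X$ and every $k$: when $\Pi_mf$ is almost everywhere a function of $x_{-k}$, the function $f$ does not depend on $x_k$. Order $1$ is additive faithfulness.

**Notation:** When a coordinate $k$ is fixed, we write $x=(t,z)$ with $t=x_k$ and $z=x_{-k}$. The importance of $x_k$ for a function $g$ is measured by
$$\kappa_k(g)^2=\mathbb E\operatorname{Var}(g(X)\mid X_{-k}),$$
and $\kappa=\min_{k\in S}\kappa_k(f_0)$. For $\nu\in\mathbb N_0^p$, let $T_\nu(x)=\prod_jT_{\nu_j}(x_j)$ be the product of Chebyshev polynomials. For $g=\sum_\nu\widehat g_\nu T_\nu$ and $\alpha\ge0$, put
$$\|g\|_\alpha=\sum_\nu(1+\max_j\nu_j)^\alpha|\widehat g_\nu|.$$
This norm dominates $\sup|g|$.

**Assumptions:** Fix an integer $r\ge1$.

**A1** For every $k$ and $t=\pm1$, the function $\partial_kV(t,\cdot)$ has order at most $r-1$, and $\partial_k^2V(t,\cdot)$ has order at most $2r-2$.

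**A1'** $V$ has order at most $r$. This implies A1.

**A2** For some $\alpha\ge0$ and $B$, and for all $k$, we have $\|\partial_kV\|_\alpha\le B$ and $\sum_j\|\partial_j\partial_kV\|_\alpha\le B$.

**A2'** A2 holds with $\alpha=0$, and $V$ is a polynomial of degree at most $D_0$ in each variable.

**A3** $\operatorname{Var}g(X)\le C_P\,\mathbb E|\nabla g(X)|^2$ for all smooth $g$.

**A4** $f_0$ is convex and $L$-Lipschitz for the Euclidean norm.

**A5** $2\operatorname{Var}Y'\le M^2$. Under A3 and A4, one can take $M^2=2(\mathbb E\epsilon^2+C_PL^2)$.

With $r=1$, A1' describes product densities. With $r=2$, it describes pairwise Markov random fields on any graph and with any interaction strength. As an example, take a centered Gaussian truncated to $\mathcal X$, whose precision matrix is $\succeq cI$ and has absolute row sums at most $B$. It satisfies A1' and A2' with $r=D_0=2$, and A3 with $C_P=1/c$. Its graph may be complete.

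**Results:**

1. Under A1, the design is faithful at every order $m\ge2r-1$ (Theorem 3.1). The order is sharp: for $r\ge2$ and $p\ge4r-3$, some design satisfying A1' is unfaithful at every order $1\le m\le2r-2$ (Theorem 2.1).
2. Under A1' and A4, the projection $\Pi_{2r-1}f_0$ determines $S$ exactly. If A2 and A3 also hold, then $\kappa_k(\Pi_{2r-1}f_0)\ge\kappa_k(f_0)^2/(CL)$, with $C$ independent of $p$ and $|S|$ (Theorem 3.2).
3. Under A1', A2' and A3–A5, a one-pass procedure that knows $r,D_0,B,M$ returns $S$ with probability at least $1-\delta$ once $n\ge CL^2M^2\kappa^{-4}\log(2p/\delta)$. The constant depends only on $r,D_0,B,C_P$. Smooth non-polynomial $V$ is covered with a larger exponent (Corollary 4.1).

**Earlier work:** The manuscript [1] proves additive faithfulness for twice differentiable convex functions under product designs. The strongest extension we know is due to Xu, Chen and Lafferty [2, Theorem 3.1]. It allows *boundary flat* designs, for which the first two $t$-derivatives of the conditional density of $z$ given $t$ vanish at $t=\pm1$. For the densities considered here, boundary flatness is exactly A1 with $r=1$. Our Theorem 3.1 extends their result to all $r$. It also replaces twice differentiability by the Lipschitz property, which confirms for Lipschitz functions the expectation in [2, Remark 3.1].

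The finite-sample theorems of [1, 2] assume that $X_S$ and $X_{S^c}$ are independent, and [2] names the relaxation of this assumption as a direction for future work. Their sample sizes grow polynomially in $|S|$, and their signal levels are defined through the additive fits. Result 3 needs no such independence, has no separate factor in $|S|$, and measures the signal on $f_0$ itself. It uses a different estimator, and its assumptions neither contain nor are contained in those of [2]. Kanj, Kim and Lee [3] treat the parametric subclass of max-affine functions.

Several of our tools are borrowed:

- Differentiating the normal equations at the boundary is the idea of [2].
- Expressing average derivatives through the score goes back to Stoker [4], and weights that remove boundary terms appear in Hyvärinen [5].
- Second-order statistics detect the relevant directions of convex sets in Gauss space in [6, 7].
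- Lemma 3.3 uses the standard duality method based on Bochner's formula; see [8].
- The recursion below is the exponentiated gradient algorithm of Kivinen and Warmuth [9], analysed here as in online multiaccuracy, for example [10].
- Bradic, Chernozhukov, Newey and Zhu [11] estimate linear functionals of high-dimensional regressions by other methods.

### 1.1 Reformulation

We reduce the question of whether $x_k$ matters to two numbers. Let $w(t)=(1-t^2)^2$. For $j=1,2$, define
$$\gamma_{k,j}=(-1)^j\frac{\partial_k^j\big(w(x_k)\rho\big)}{\rho},\qquad \theta_{k,j}(g)=\mathbb E[g(X)\gamma_{k,j}(X)].$$
Explicitly,
$$\gamma_{k,1}=-w'+w\,\partial_kV,\qquad \gamma_{k,2}=w''-2w'\,\partial_kV+w\big((\partial_kV)^2-\partial_k^2V\big).\tag{1.1}$$

**Lemma 1.1.**

(a) *For $g\in C^2(\mathcal X)$, $\theta_{k,j}(g)=\mathbb E[w(X_k)\partial_k^jg(X)]$.*

(b) *$\mathbb E[\gamma_{k,j}\mid X_{-k}]=0$. Hence $|\theta_{k,j}(g)|\le\kappa_k(g)\sup|\gamma_{k,j}|$ for all $g\in L^2(P)$.*

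(c) *Under A1', $\gamma_{k,j}$ has order at most $2r-1$. Hence $\theta_{k,j}(\Pi_{2r-1}g)=\theta_{k,j}(g)$.*

*Proof.* Both $w\rho$ and $\partial_k(w\rho)$ vanish at $t=\pm1$. Integration in $t$, by parts for (a), gives (a) and (b). Under A1', $\partial_kV$ and $\partial_k^2V$ are sums of functions of $x_k$ and at most $r-1$ other coordinates. A product of two such functions involves at most $2r-1$ coordinates, so (1.1) gives (c). □

The estimator never estimates $\gamma_{k,j}$. It fits polynomials of order $2r-1$ and averages their derivatives. Fix an integer $D\ge1$ and $\delta\in(0,1)$, and let
$$\mathcal D=\{\pm T_\nu:\ \max_j\nu_j\le D,\ \nu\text{ has at most }2r-1\text{ nonzero entries}\}.$$
Put
$$N=|\mathcal D|\le2(1+pD)^{2r-1},\qquad \ell=\log(10pN/\delta),\qquad \tau=M\sqrt{n/\ell}.$$
Let $Z_i$ be $Y^{(i)}$ clipped to $[-\tau,\tau]$. Start from $G_1(b)=0$ for $b\in\mathcal D$, and for $i=1,\dots,n$ set
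$$h_i=\tau\,\frac{\sum_{b\in\mathcal D}e^{G_i(b)/\tau}\,b}{\sum_{b\in\mathcal D}e^{G_i(b)/\tau}},\qquad W_i=Z_i-h_i(X^{(i)}),\qquad G_{i+1}(b)=G_i(b)+b(X^{(i)})W_i.\tag{1.2}$$
Given a threshold $\lambda$, the output is
$$\widehat\theta_{k,j}=\frac1n\sum_{i=1}^nw(X^{(i)}_k)\,\partial_k^jh_i(X^{(i)}),\qquad \widehat S=\{k:\max_{j=1,2}|\widehat\theta_{k,j}|>\lambda\}.\tag{1.3}$$
This takes $O(r^2nN)$ operations, which is polynomial in $p$ for fixed $r$.

## 2 Convex Functions Which Are Not Faithful Below Order $2r-1$

**Theorem 2.1.** *Let $r\ge2$ and $p\ge4r-3$. There are a positive $C^\infty$ density satisfying A1', a $C^\infty$ convex function $f$ that depends on $x_1$, and a convex additive function $\tilde f$ that does not depend on $x_1$, such that*
$$\Pi_mf=\tilde f=\Pi_m\tilde f\qquad\text{for all }1\le m\le2r-2.$$
*The density can be taken arbitrarily close to uniform in any fixed $C^q$ norm.*

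Thus no functional of a projection of order below $2r-1$ can decide whether $x_1$ is relevant, even when the design is known.

*Proof.* Additional coordinates can be taken independent and uniform, so assume $p=4r-3$.

**Step 1: a model with four signs.** Fix $0<\vartheta<1$ and put
$$(a_0,a_1,a_2,a_3)=\vartheta\,(t,\ t,\ t^2,\ t/2).$$
Let $t$ be uniform on $[-1,1]$. Given $t$, let $\chi_0,\dots,\chi_3\in\{-1,1\}$ be independent with means $a_j(t)$.

For $j=1,3$, let $m_j$ be the mean of $t^2$ under the density on $[-1,1]$ proportional to $(1-a_0^2)(1-a_j^2)$. The ratio $(1-a_1^2)/(1-a_3^2)$ is strictly decreasing in $t^2$, so $m_1<m_3$. Define
$$\xi=\frac{\chi_1(\chi_2-\vartheta m_1)-2\chi_3(\chi_2-\vartheta m_3)}{\vartheta^2(m_3-m_1)},\qquad H(t,\chi)=(t-\chi_0/\vartheta)(t-\xi).$$
Then $\mathbb E[\xi\mid t]=t$. Given $t$, the two factors of $H$ are therefore independent and centered.

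We claim that $H$ is orthogonal to every function of $(t,\chi_j)$ and to every function of $(\chi_i,\chi_j)$. Given $t$, one factor of $H$ is independent of the other factor and of the test function, unless the test function involves both $\chi_0$ and some $\chi_j$ with $j\ge1$. So it suffices to test against $\chi_0\chi_j$.

Since $\xi$ is multilinear, $\operatorname{Cov}(\xi,\chi_j\mid t)=c_j(t)(1-a_j^2)$, where
$$c_1=\frac{t^2-m_1}{\vartheta(m_3-m_1)},\qquad c_2=0,\qquad c_3=\frac{-2(t^2-m_3)}{\vartheta(m_3-m_1)}.$$
It follows that
$$\mathbb E[H\chi_0\chi_j]=\vartheta^{-1}\,\mathbb E\big[(1-a_0^2)(1-a_j^2)c_j\big].$$
This is zero by the choice of $m_1$ and $m_3$, which proves the claim.

**Step 2: the design.** Put $t=x_1$, and split the other coordinates $y$ into four blocks $y^0,\dots,y^3$ of size $r-1$. Choose a smooth odd function $\mathrm{sg}:[-1,1]\to[-1,1]$ with $\mathrm{sg}(u)=\operatorname{sign}u$ for $|u|\ge1/2$. Set
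$$\chi_j(y)=\prod_{l=1}^{r-1}\mathrm{sg}(y^j_l),\qquad \rho(t,y)=2^{-p}\prod_{j=0}^3\big(1+a_j(t)\chi_j(y)\big).$$
This is a smooth positive density, and $\log\rho$ has order at most $r$. As $\vartheta\to0$, it tends to the uniform density in every $C^q$ norm.

Choose a smooth even function $\omega\not\equiv0$ that vanishes on $[-1/2,1/2]$, and put
$$\Omega(y)=\prod_{j,l}\omega(y^j_l),\qquad F(t,y)=\Omega(y)^2H(t,\chi(y)).$$

Condition on all the magnitudes $|y^j_l|$, at values where $\Omega\ne0$. Then $\Omega$ is constant and $(t,\chi)$ has the law of Step 1. Given $(t,\chi)$, the sign vectors of the blocks are independent, each uniform subject to having product $\chi_j$. In particular, the law of a proper subset of the signs of a block does not depend on $(t,\chi)$.

A set of at most $2r-2$ coordinates contains at most one whole block if it includes $t$, and at most two otherwise. A function of these coordinates, averaged given $(t,\chi)$ and the magnitudes, thus becomes a function of $(t,\chi_j)$ or of $(\chi_i,\chi_j)$. By Step 1, $\Pi_{2r-2}F=0$.

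**Step 3: convexity.** Where $\Omega\neq0$, the vector $\chi(y)$ is locally constant. Hence, everywhere on $\mathcal X$,
$$\partial_t^2F=2\Omega^2,\qquad \nabla_y\partial_tF=2\Omega\,(\partial_tH)\nabla\Omega.$$
Completing the square, the Hessian form of $F$ in a direction $(u,\zeta)$ is
$$2\Omega^2u^2+4\Omega(\partial_tH)\,u\,\nabla\Omega\cdot\zeta+\zeta^{\mathsf T}\nabla_y^2F\,\zeta\ \ge\ -2(\partial_tH)^2(\nabla\Omega\cdot\zeta)^2+\zeta^{\mathsf T}\nabla_y^2F\,\zeta\ \ge\ -2K|\zeta|^2$$
for some constant $K\ge0$. Take $\tilde f=K|y|^2$ and $f=\tilde f+F$. Then $f$ is convex, and it depends on $t$ because $\partial_t^2f=2\Omega^2\not\equiv0$. Step 2 gives the stated projections. □

## 3 Convex Functions Are Faithful at Order $2r-1$

**Theorem 3.1.** *Under A1, the design is faithful at every order $m\ge2r-1$.*

The second theorem gives an exact test for relevance, together with a lower bound on the signal.

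**Theorem 3.2.** *Suppose that A3 holds, and that $\max_k|\partial_kV|\le B$ and $\|\nabla^2V\|_{\rm op}\le B$ on $\mathcal X$. Let $f$ be convex and $L$-Lipschitz. There are constants $C_1,C_2$, depending only on $B$ and $C_P$, such that the following hold for every $k$.*

(a) *$|\theta_{k,1}(f)|\le L$, $\theta_{k,2}(f)\ge0$, and*
$$\kappa_k(f)^2\le C_1\big(\theta_{k,1}(f)^2+L\,\theta_{k,2}(f)\big).$$

(b) *Suppose also that A1' holds, and let $f^*=\Pi_{2r-1}f$. Then $f$ does not depend on $x_k$ if and only if $\theta_{k,1}(f^*)=\theta_{k,2}(f^*)=0$. Moreover,*
$$\kappa_k(f)^2\le C_2L\,\kappa_k(f^*).$$

The two bounds on $V$ follow from A2. Every fixed design in our setting satisfies them, and A3, with some constants. The equivalence in (b) therefore needs only A1'.

The square in (b) cannot be improved. Under the uniform design with $r=1$, take $f=(x_2+\varepsilon x_1)^2$. Then $f^*=x_2^2+\varepsilon^2x_1^2$, so $\kappa_1(f)\asymp\varepsilon$ and $\kappa_1(f^*)\asymp\varepsilon^2$ as $\varepsilon\downarrow0$.

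In the next two lemmas a prime denotes the right derivative in $t$. For Lipschitz convex $f$, the derivative $f'$ exists for $-1\le t<1$, is bounded, and is nondecreasing in $t$.

**Lemma 3.1.** *Assume A1. Let $f$ be Lipschitz and convex, and suppose that $\Pi_mf=g(z)$ almost everywhere for some $m\ge2r-1$. Then*
$$\int f'(-1,z)\rho(-1,z)\,dz=0\tag{3.1}$$
*and, as $\eta\downarrow0$,*
$$\int\big[f'(-1+\eta,z)-f'(-1,z)\big]dz=o(\eta).\tag{3.2}$$

*Proof.* Let $b(z)$ be continuous and of order at most $2r-2$. The residual $f-g$ is orthogonal to $u(t)b(z)$ for every continuous $u$. Hence the continuous function
$$\Phi_b(t)=\int\big(f(t,z)-g(z)\big)b(z)\rho(t,z)\,dz$$
vanishes on $[-1,1]$. Differentiating from the right, by dominated convergence, gives
$$\int f'b\rho\,dz+\int(f-g)b\rho'\,dz=0\qquad(-1\le t<1).\tag{3.3}$$

Put $\beta=-\partial_kV(-1,\cdot)$. At $t=-1$ we have $\rho'=\beta\rho$ and $\rho''=\beta_2\rho$, where $\beta_2=\beta^2-\partial_k^2V(-1,\cdot)$. By A1, each of $\beta$, $\beta^2$ and $\beta_2$ has order at most $2r-2$. Using (3.3) with $b=1$ and with $b=\beta$, we obtain at $t=-1$
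$$\int f'\rho\,dz=-\Phi_\beta(-1)=0,\qquad \int f'\rho'\,dz=-\Phi_{\beta^2}(-1)=0,\qquad \int(f-g)\rho''\,dz=\Phi_{\beta_2}(-1)=0.$$
The first identity is (3.1).

Now take $b=1$ in (3.3), subtract its value at $-1$ from its value at $-1+\eta$, and divide by $\eta$. This gives
$$\frac1\eta\int\big[f'(-1+\eta,z)-f'(-1,z)\big]\rho(-1+\eta,z)\,dz\ \longrightarrow\ \Big[-2\int f'\rho'\,dz-\int(f-g)\rho''\,dz\Big]_{t=-1}=0.$$
The integrand on the left is nonnegative, and $\rho$ is bounded away from zero. This proves (3.2). □

**Lemma 3.2.** *If $f$ is Lipschitz and convex and satisfies (3.2), then $f'(-1,\cdot)$ is almost everywhere constant.*

*Proof.* Write $F=f(-1,\cdot)$ and $F_1=f'(-1,\cdot)$. Fix $\zeta\in\mathbb R^{p-1}$. For interior $z$ and small $\eta>0$, convexity gives
$$\begin{aligned}2f(-1+\eta,z)&\le F(z-\eta\zeta)+f(-1+2\eta,z+\eta\zeta),\\ f(-1+\eta,z)&\ge F(z)+\eta F_1(z),\\ f(-1+2\eta,z+\eta\zeta)&\le F(z+\eta\zeta)+2\eta f'(-1+2\eta,z+\eta\zeta).\end{aligned}$$
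Combining these,
$$\frac{F_1(z)-f'(-1+2\eta,z+\eta\zeta)}{\eta}\le\frac{F(z+\eta\zeta)+F(z-\eta\zeta)-2F(z)}{2\eta^2}.$$

Integrate against a smooth $\psi\ge0$ with compact support in the open cube. By (3.2), replacing $f'(-1+2\eta,\cdot)$ by $F_1$ changes the left side by $o(1)$. Moving the differences onto $\psi$ and letting $\eta\downarrow0$ yields
$$\int F_1\,\zeta\cdot\nabla\psi\,dz\le\frac12\int F\,\zeta^{\mathsf T}\nabla^2\psi\,\zeta\,dz.$$
The left side is linear in $\zeta$ and the right side is quadratic. As the inequality holds for all $\zeta$, the left side is zero. Nonnegative test functions span all test functions, so the distributional gradient of $F_1$ vanishes. □

*Proof of Theorem 3.1.* Suppose that $\Pi_mf$ is a function of $z$ alone. By Lemmas 3.1 and 3.2, $f'(-1,\cdot)$ is almost everywhere constant, and by (3.1) the constant is zero. So $f(\cdot,z)$ is nondecreasing for almost every $z$. The same argument after the reflection $t\mapsto-t$ shows that it is nonincreasing. By continuity, $f$ does not depend on $t$. □

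For Theorem 3.2 we need an inequality saying that a convex function with little average curvature in a direction has a nearly constant slope in that direction.

**Lemma 3.3.** *Let $\mu=e^{-U}dx$ be a probability measure on a closed box $Q$, with $U\in C^2(Q)$, $\nabla^2U\succeq-BI$ and Poincaré constant at most $c_P$. If $f$ is smooth, convex and $L$-Lipschitz on $Q$, then*
$$\operatorname{Var}_\mu(\partial_kf)\le L\sqrt{c_P}\,\big(1+\sqrt{1+Bc_P}\big)\int\partial_k^2f\,d\mu.$$

*Proof.* Norms are taken in $L^2(\mu)$. Let $\varphi=\partial_kf-\int\partial_kf\,d\mu$. Let $u$ be given by Lemma 5.5, and write $v=\nabla u$ and $\mathsf H=\nabla^2f\succeq0$.

Use $\psi=\varphi$ in (5.1), and then the Cauchy–Schwarz inequality for the form $\mathsf H$:
$$\|\varphi\|^2=\int e_k^{\mathsf T}\mathsf Hv\,d\mu\le\Big(\int\partial_k^2f\,d\mu\Big)^{1/2}\Big(\int v^{\mathsf T}\mathsf Hv\,d\mu\Big)^{1/2}.\tag{3.4}$$
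Next use $\psi=\nabla f\cdot v$, which lies in $H^1(Q)$ because $u\in H^2(Q)$:
$$\int v^{\mathsf T}\mathsf Hv\,d\mu=\int\varphi\,\nabla f\cdot v\,d\mu-\int\nabla f^{\mathsf T}\nabla^2u\,v\,d\mu\le L\|v\|\big(\|\varphi\|+\|\nabla^2u\|\big).$$
By (5.2), the right side is at most $L\sqrt{c_P}(1+\sqrt{1+Bc_P})\|\varphi\|^2$. Insert this in (3.4), square, and divide by $\|\varphi\|^2$ if it is nonzero. □

*Proof of Theorem 3.2.* The formula $\inf_{y\in\mathcal X}\{f(y)+L|x-y|\}$ extends $f$ to a convex $L$-Lipschitz function on $\mathbb R^p$. Mollification preserves both properties, and $\kappa_k$ and $\theta_{k,j}$ are continuous under uniform convergence. So for (a) we may assume that $f$ is smooth. Lemma 1.1(a) then gives $|\theta_{k,1}|\le L$ and $\theta_{k,2}\ge0$.

Let $q(t\mid z)$ be the conditional density of $X_k$. Since $|\partial_kV|\le B$,
$$\sup_tq(t\mid z)\le e^{2B}\inf_tq(t\mid z),\qquad \tfrac12e^{-2B}\le q\le\tfrac12e^{2B}.\tag{3.5}$$

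Let $\mu_\eta$ be the probability measure proportional to $w(t)\rho$ on the box $\{x\in\mathcal X:|t|\le1-\eta\}$. Since $-(\log w)''\ge4$, the Hessian of its potential is $\succeq-BI$.

To bound its Poincaré constant, we use the facts listed in Section 5.3. The law proportional to $w$ on $[-1+\eta,1-\eta]$ has constant at most $1/4$. The law of $X_{-k}$ has constant at most $C_P$. The density of $\mu_\eta$ with respect to their product is proportional to $q$. By (3.5), $\mu_\eta$ therefore has constant at most $e^{4B}\max(C_P,1/4)$.

Apply Lemma 3.3 and let $\eta\downarrow0$. With $C=C(B,C_P)$, we get
$$\mathbb E\big[w(X_k)(\partial_kf)^2\big]\le\frac{\theta_{k,1}^2}{\mathbb Ew(X_k)}+CL\,\theta_{k,2},\qquad\text{where }\ \mathbb Ew(X_k)\ge\tfrac8{15}e^{-2B}.\tag{3.6}$$

For smooth $g$ on $[-1,1]$, integration by parts gives
$$\int_0^1(g-g(0))^2dt=2\int_0^1(1-t)(g-g(0))g'\,dt.$$
By Cauchy–Schwarz, and the same argument on $[-1,0]$, we obtain Hardy's inequality
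$$\int_{-1}^1(g-g(0))^2dt\le4\int_{-1}^1(1-|t|)^2g'^2dt\le4\int_{-1}^1w\,g'^2dt.$$
Apply it to $f(\cdot,z)$ and use (3.5):
$$\kappa_k(f)^2\le\mathbb E\big(f(X)-f(0,X_{-k})\big)^2\le4e^{2B}\,\mathbb E\big[w(X_k)(\partial_kf)^2\big].$$
Together with (3.6), this proves (a).

For (b), Lemma 1.1(c) gives $\theta_{k,j}(f^*)=\theta_{k,j}(f)$. If $f$ does not depend on $x_k$, both numbers vanish by Lemma 1.1(b). Conversely, if both vanish, then $\kappa_k(f)=0$ by (a). Since $f$ is continuous and $\rho>0$, the function $f$ does not depend on $x_k$.

Finally, (a) and Lemma 1.1(b) give
$$\kappa_k(f)^2\le C_1L\big(|\theta_{k,1}(f^*)|+\theta_{k,2}(f^*)\big)\le2C_1L\,\kappa_k(f^*)\max_j\sup|\gamma_{k,j}|.$$
By (1.1), the last factor is bounded in terms of $B$. □

## 4 Deterministic Conditions

The fits $h_i$ need not approximate $f_0$. We use only two of their properties: they are not large, and their residuals are nearly uncorrelated with $\mathcal D$.

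**Theorem 4.1.** *(Deterministic) For all points $X^{(i)}\in\mathcal X$, all real $Z_i$ and all $\tau>0$, the recursion (1.2) satisfies*
$$\sum_{i=1}^nh_i(X^{(i)})^2\le\sum_{i=1}^nZ_i^2,\qquad \max_{b\in\mathcal D}\Big|\sum_{i=1}^nb(X^{(i)})W_i\Big|\le\tau\log N+\frac1{2\tau}\sum_{i=1}^nZ_i^2.$$

*Proof.* Put $\Psi_i=\log\big(N^{-1}\sum_be^{G_i(b)/\tau}\big)$, so that $\Psi_1=0$. Draw $b$ with probability proportional to $e^{G_i(b)/\tau}$. Then $b(X^{(i)})$ lies in $[-1,1]$ and has mean $h_i(X^{(i)})/\tau$. Hoeffding's lemma gives
$$\Psi_{i+1}-\Psi_i\le\frac{W_ih_i(X^{(i)})}{\tau^2}+\frac{W_i^2}{2\tau^2}=\frac{Z_i^2-h_i(X^{(i)})^2}{2\tau^2}.$$
Sum over $i$. Since $\mathcal D=-\mathcal D$ and $G_{n+1}(-b)=-G_{n+1}(b)$, we have both $\Psi_{n+1}\ge0$ and $\Psi_{n+1}\ge\max_b|G_{n+1}(b)|/\tau-\log N$. These give the two claims. □

### 4.1 Probabilistic Condition: Controlling False Positives

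Set $\varepsilon_D=0$ if A2' holds and $D\ge2D_0+4$. Otherwise set $\varepsilon_D=D^{-\alpha}$.

**Theorem 4.2.** *(Probabilistic: Controlling False Positives) Assume A1', A2 and A5. There is a constant $C_0=C_0(B,\alpha)$ such that, with probability at least $1-\delta$,*
$$\max_{k,j}\big|\widehat\theta_{k,j}-\theta_{k,j}(f_0)\big|\le\lambda_n:=C_0M\Big(D^2\sqrt{\ell/n}+\varepsilon_D\Big).\tag{4.1}$$
*On this event, $\widehat S\subseteq S$ for every threshold $\lambda\ge\lambda_n$.*

*Proof.* Let $\mathcal F_i$ be generated by the first $i$ pairs $(X^{(l)},Y^{(l)})$. Then $h_i$ is $\mathcal F_{i-1}$-measurable and $|h_i|\le\tau$. Note that $\mathbb EY^2\le M^2$ and $\tau^2\ell=nM^2$.

**Step 1: the size of the fits.** Apply the two parts of Lemma 5.2 to $Z_i^2/\tau^2$ and to $h_i(X^{(i)})^2/\tau^2$ respectively, and use Theorem 4.1. With probability at least $1-2e^{-\ell}$,
$$\sum_iZ_i^2\le3nM^2,\qquad \sum_i\|h_i\|_{L^2(P)}^2\le\frac{e}{e-1}(3nM^2+nM^2)\le7nM^2.\tag{4.2}$$

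**Step 2: the error decomposition.** Fix $k$ and $j$, and write $\gamma=\gamma_{k,j}$ and $\theta=\theta_{k,j}(f_0)$. Put
$$\xi_i=w(X_k^{(i)})\partial_k^jh_i(X^{(i)})-\gamma(X^{(i)})h_i(X^{(i)}).$$
Then
$$n(\widehat\theta_{k,j}-\theta)=\sum_i\xi_i-\sum_i\gamma(X^{(i)})W_i+\sum_i\big(\gamma(X^{(i)})Z_i-\theta\big).$$
Let $R=R(B,\alpha)$ and $\tilde\gamma$ be as in Lemma 5.3. In particular $|\gamma|\le R$.

*Term 1.* By Lemma 1.1(a), $\mathbb E[\xi_i\mid\mathcal F_{i-1}]=0$. By Lemma 5.4 and (3.5),
$$|\xi_i|\le(2D^2+R)\tau,\qquad \mathbb E[\xi_i^2\mid\mathcal F_{i-1}]\le\big(e^B(D+1)^2+R\big)^2\|h_i\|_{L^2(P)}^2.$$
By Lemma 5.1, the probability that (4.2) holds and $|\sum_i\xi_i|>C(B,\alpha)D^2M\sqrt{n\ell}$ is at most $2e^{-\ell}$.

*Term 2.* On (4.2), Theorem 4.1 gives
$$\Big|\sum_i\tilde\gamma(X^{(i)})W_i\Big|\le R\Big(\tau\ell+\frac{3nM^2}{2\tau}\Big)=\tfrac52RM\sqrt{n\ell}.$$
It also gives $\sum_iW_i^2\le4\sum_iZ_i^2\le12nM^2$. By Cauchy–Schwarz, $\gamma-\tilde\gamma$ therefore contributes at most $\sqrt{12}\,R\varepsilon_DnM$.

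*Term 3.* Since $\mathbb E\gamma(X)=0$, we have $\mathbb E[\gamma(X)Y]=\theta$. Clipping changes this expectation by at most
$$R\,\mathbb E\big[|Y|1_{|Y|>\tau}\big]\le RM^2/\tau=RM\sqrt{\ell/n}.$$
The centered variables $\gamma(X^{(i)})Z_i-\mathbb E[\gamma(X^{(i)})Z_i]$ are bounded by $2R\tau$ and have variance at most $R^2M^2$. By Lemma 5.1, Term 3 is at most $4RM\sqrt{n\ell}$ in absolute value, except with probability $2e^{-\ell}$.

**Step 3: the union bound.** There are $2p$ pairs $(k,j)$, so the total failure probability is at most $(2+8p)e^{-\ell}\le\delta$. This proves (4.1). For $k\notin S$, Lemma 1.1(b) gives $\theta_{k,j}(f_0)=0$, and hence $k\notin\widehat S$. □

### 4.2 Probabilistic Condition: Controlling False Negatives

**Theorem 4.3.** *(Probabilistic: Controlling False Negatives) Assume A1' and A2–A5, and let $\lambda\ge\lambda_n$. On the event (4.1), $\widehat S$ contains every $k$ with $\kappa_k(f_0)^2>4C_1L\lambda$.*

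*Proof.* If $k\notin\widehat S$, then $|\theta_{k,j}(f_0)|\le2\lambda$ for $j=1,2$. Since also $|\theta_{k,1}(f_0)|\le L$, Theorem 3.2(a) gives $\kappa_k(f_0)^2\le C_1(2L\lambda+2L\lambda)$. □

**Corollary 4.1.** *Assume A1' and A2–A5, let $S\neq\emptyset$, and take $\lambda=\lambda_n$. Then $\widehat S=S$ with probability at least $1-\delta$ in each of the following cases.*

(a) *A2' holds, $D=2D_0+4$, and*
$$n\ge C\,\frac{L^2M^2}{\kappa^4}\log\frac{2p}\delta,\qquad C=C(r,D_0,B,C_P).$$

(b) *$\alpha>0$, $D=\lceil(n/\Lambda)^{1/(2\alpha+4)}\rceil$ with $\Lambda=\log(2np/\delta)$, and*
$$n\ge C\Big(\frac{LM}{\kappa^2}\Big)^{2+4/\alpha}\Lambda,\qquad C=C(r,\alpha,B,C_P).$$

*Proof.* By Theorems 4.2 and 4.3, it suffices to show that $4C_1L\lambda_n<\kappa^2$. In case (a), this follows from $\varepsilon_D=0$ and $\ell\le C(r,D_0)\log(2p/\delta)$.

In case (b), note that $\kappa^2\le\operatorname{Var}f_0(X)\le\min(M^2/2,\,C_PL^2)$. So $LM/\kappa^2$ is bounded below in terms of $C_P$, and a large $C$ forces $n\ge\Lambda$. Then $\ell\le C(r)\Lambda$ and
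$$\lambda_n\le C(r,\alpha,B)\,M(\Lambda/n)^{\alpha/(2\alpha+4)},$$
which gives the claim. □

We do not prove a matching lower bound for these sample sizes.

## 5 Supporting Technical Results

### 5.1 Concentration of Measure

**Lemma 5.1.** *(Freedman [12]) Let $\xi_i$ be martingale differences with $|\xi_i|\le c$. For $v,\ell>0$,*
$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|>\sqrt{2v\ell}+\tfrac23c\ell\ \text{ and }\ \sum_i\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]\le v\Big)\le2e^{-\ell}.$$

**Lemma 5.2.** *Let $U_i\in[0,1]$ be adapted, and put $\bar U_i=\mathbb E[U_i\mid\mathcal F_{i-1}]$. Each of the following holds with probability at least $1-e^{-\ell}$:*
$$\sum_iU_i\le(e-1)\sum_i\bar U_i+\ell,\qquad (1-e^{-1})\sum_i\bar U_i\le\sum_iU_i+\ell.$$

*Proof.* For $a=\pm1$, convexity gives $\mathbb E[e^{aU_i}\mid\mathcal F_{i-1}]\le\exp((e^a-1)\bar U_i)$. Hence $\exp\sum_i(aU_i-(e^a-1)\bar U_i)$ has expectation at most one. Apply Markov's inequality. □

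### 5.2 Polynomial Approximation and Derivative Bounds

**Lemma 5.3.** *Assume A1' and A2. There is $R=R(B,\alpha)$ with the following property. Each $\gamma_{k,j}$ satisfies $\sup|\gamma_{k,j}|\le R$, and there is $\tilde\gamma=\sum_{b\in\mathcal D}c_bb$ with*
$$\sum_b|c_b|\le R,\qquad \sup|\gamma_{k,j}-\tilde\gamma|\le R\varepsilon_D.$$

*Proof.* The identity $2T_aT_b=T_{a+b}+T_{|a-b|}$ implies $\|gh\|_\alpha\le\|g\|_\alpha\|h\|_\alpha$. So (1.1) gives $\|\gamma_{k,j}\|_\alpha\le R(B,\alpha)$.

Chebyshev coefficients are integrals against a product measure. By Lemma 1.1(c), those of $\gamma_{k,j}$ vanish when $\nu$ has more than $2r-1$ nonzero entries. Let $\tilde\gamma$ be the part of the expansion with $\max_l\nu_l\le D$. The remaining coefficients have absolute sum at most $RD^{-\alpha}$. Under A2', $\gamma_{k,j}$ has degree at most $2D_0+4$ in each variable, so nothing remains when $D\ge2D_0+4$. □

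**Lemma 5.4.** *Let $j\in\{1,2\}$. For $a\le D$, we have $|wT_a^{(j)}|\le2D^2$ on $[-1,1]$. For every polynomial $g$ of degree at most $D$,*
$$\int_{-1}^1(wg^{(j)})^2dt\le(D+1)^4\int_{-1}^1g^2dt.$$

*Proof.* The first claim follows from $|T_a'|\le a^2$ and $(1-t^2)T_a''=tT_a'-a^2T_a$.

For the second, write $g=\sum_ag_a$, where $g_a$ is a multiple of the Legendre polynomial of degree $a$. Orthogonality of the associated Legendre functions gives
$$\int_{-1}^1(1-t^2)^j(g^{(j)})^2dt=\sum_{a=j}^D\frac{(a+j)!}{(a-j)!}\int_{-1}^1g_a^2\,dt\le(D+1)^{2j}\int_{-1}^1g^2dt.$$
Finally, $w^2\le(1-t^2)^j$. □

### 5.3 Poincaré Inequalities and the Neumann Problem on a Box

We use three standard facts [13].

- A probability density $e^{-U}$ on a convex set with $\nabla^2U\succeq cI$, $c>0$, has Poincaré constant at most $1/c$.
- The Poincaré constant of a product measure is the largest of the constants of its factors.
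- Reweighting a measure by a positive function $q$ multiplies its Poincaré constant by at most $\sup q/\inf q$.

**Lemma 5.5.** *Let $\mu$ be as in Lemma 3.3, and let $\varphi\in L^2(\mu)$ have mean zero. There is $u\in H^2(Q)$ such that*
$$\int\nabla u\cdot\nabla\psi\,d\mu=\int\varphi\psi\,d\mu\qquad\text{for all }\psi\in H^1(Q),\tag{5.1}$$
*and*
$$\|\nabla u\|^2\le c_P\|\varphi\|^2,\qquad \|\nabla^2u\|^2\le(1+Bc_P)\|\varphi\|^2.\tag{5.2}$$
*Norms are in $L^2(\mu)$, with the Frobenius norm on matrices.*

*Proof.* The Poincaré inequality and the Lax–Milgram theorem give a solution $u\in H^1(Q)$ of (5.1). Taking $\psi=u$ gives the first bound in (5.2).

Replacing $\psi$ by $\psi e^U$ shows that
$$\int\nabla u\cdot\nabla\psi\,dx=\int(\varphi-\nabla U\cdot\nabla u)\,\psi\,dx,$$
and $\varphi-\nabla U\cdot\nabla u\in L^2(dx)$. Let $\psi$ run through the cosine basis of $Q$, which consists of the Neumann eigenfunctions of $\Delta$. The partial sums $u_m$ of the cosine series of $u$ then satisfy $-\Delta u_m\to\varphi-\nabla U\cdot\nabla u$ in $L^2(dx)$.

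For cosine polynomials, the Hessian and the Laplacian have the same $L^2(dx)$ norm. Hence $u_m\to u$ in $H^2(Q)$, and $\mathcal Lu=-\varphi$, where $\mathcal L=\Delta-\nabla U\cdot\nabla$.

Integrating by parts twice, and using $\nabla\mathcal Lu_m=\mathcal L\nabla u_m-\nabla^2U\nabla u_m$, gives Bochner's identity
$$\int(\mathcal Lu_m)^2d\mu=\|\nabla^2u_m\|^2+\int\nabla u_m^{\mathsf T}\nabla^2U\,\nabla u_m\,d\mu.$$
There are no boundary terms. Indeed, on a face where $x_i$ is constant we have $\partial_iu_m=0$, and therefore also $\partial_l\partial_iu_m=0$ for $l\ne i$. Passing to the limit,
$$\|\nabla^2u\|^2\le\|\varphi\|^2+B\|\nabla u\|^2\le(1+Bc_P)\|\varphi\|^2.\qquad\square$$
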